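# Finite-sample large deviation bounds with optimal exponents for Metropolis–Hastings algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The empirical measures of a Metropolis–Hastings chain satisfy a large deviation principle, whose rate function has been proposed as a tuning criterion (Milinanni, 2024). That principle concerns only the limit of an infinitely long run. We replace it by two-sided bounds that hold for every run length $n$, and we determine their accuracy in dimension $d\ge3$, up to logarithms. For densities with polynomially bounded logarithmic gradients and a regular Lyapunov function, the error in the Laplace principle is of order $n^{-1/d}$, uniformly over Lipschitz functionals, and no chain does better. Under Gaussian-type confinement, the large deviation inequalities hold for all Borel sets at resolution $n^{-1/(d+1)}$. Long runs of rejections make this second exponent optimal, already for a Gaussian independence sampler.

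## 1 Introduction

Markov chain Monte Carlo methods approximate a target distribution $\pi$ by the empirical measure
$$L^n=\frac1n\sum_{i=0}^{n-1}\delta_{X_i}$$
of a Markov chain. Many of these methods are of Metropolis–Hastings (MH) type. Their performance depends on a proposal distribution, so one needs a criterion for comparing proposals.

The theory of Donsker and Varadhan (1975) supplies one: the rate function $I$ in the large deviation principle (LDP) for $L^n$. It has been used to study parallel tempering (Dupuis et al., 2012), irreversible Langevin samplers (Rey-Bellet and Spiliopoulos, 2015) and the zig-zag process (Bierkens et al., 2021). Milinanni and Nyquist (2024) proved the LDP for MH chains on continuous spaces. They later verified its hypotheses for the Independent MH (IMH) algorithm and the Metropolis-adjusted Langevin algorithm (MALA) (Milinanni and Nyquist, 2026). Milinanni (2024) added dual representations of $I$ and built tuning schemes on them. The resulting theorem is recalled below as Theorem 1. More recently, Daures (2026) obtained weak LDPs on $\mathbb R^d$ without irreducibility.

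These LDPs do not say how well $I$ describes a run of given length. Quantitative results exist in neighbouring settings:

- For independent samples, see Csiszár (1984) and Bolley et al. (2007). For finite chains, see Csiszár et al. (1987).
- For a single observable, see Kontoyiannis and Meyn (2003) and León and Perron (2004).
- Bolthausen et al. (1995) treat smooth functionals with nondegenerate optimizers.
- Daudin et al. (2024) study the analogous question in mean field control.

We know of no rate of convergence in the LDP for MH chains on a continuous space.

This paper provides such rates. They are collected in Theorem 9, which says the following for $d\ge3$.

1. Under the hypotheses of Theorem 1 alone, there are finite-$n$ upper and lower bounds with explicit remainders.
2. Under a regularity assumption, uniformly over Lipschitz functionals $F$,
$$\Big|-\frac1n\log\mathbb E\,e^{-nF(L^n)}-\inf(F+I)\Big|\le Cn^{-1/d}(\log n)^C.$$
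The exponent $1/d$ is optimal for every chain.
3. Under Gaussian-type confinement, the large deviation inequalities hold for every $n$ and every Borel set, up to any fixed level of $I$. Interior and closure are taken at scale $(\log n/n)^{1/(d+1)}$.

We also show that the exponent $1/(d+1)$ cannot be improved, and that without added regularity the convergence can be arbitrarily slow. We do not determine the optimal logarithmic factors. Our bounds extend to $d\le2$, but we do not claim that they are optimal there.

The main difficulty comes from rejections. A tilted chain may hold for a very long time, and optimal measures may be singular, as in the condensation phenomenon of Kingman (1978). Consequently, the tilted chains have no uniform spectral gap. We use instead the fact that their mean holding time has a uniformly bounded integral over compact sets (Lemma 6).

Several tools are borrowed. The control representation is that of Dupuis and Ellis (1997). Proposition 3 combines Csiszár's conditioning argument with forward and backward martingales, in the spirit of Lyons and Zheng (1988). The dyadic estimates follow Dudley (1969) and Fournier and Guillin (2015). Absorbing a martingale into a negative offset is an idea from online learning (Rakhlin and Sridharan, 2014).

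Section 2 contains the preliminaries, and Section 3 the general finite-sample bounds. Section 4 treats the Laplace principle and ends with the main theorem. Section 5 returns to tuning, and Section 6 gives the counterexamples.

## 2 Preliminaries

### 2.1 Notation

We write $\mu(f)=\int f\,d\mu$ and metrize weak convergence on $\mathcal P(S)$, $S\subset\mathbb R^d$, by
$$\operatorname{dist}(\mu,\nu)=\sup\{\mu(f)-\nu(f):\ |f(x)-f(y)|\le|x-y|\wedge1\}.$$
This is the transport distance with cost $|x-y|\wedge1$. For $A\subset\mathcal P(S)$, let $A^\delta=\{\mu:\operatorname{dist}(\mu,A)\le\delta\}$. Let $A^{-\delta}$ be the set of measures whose closed $\delta$-ball lies in $A$.

Let $\mathcal D_j$ be the dyadic cubes of side $2^{-j}$. Take a test function $f$ as above, with $0\le f\le1$. Approximating $f$ by functions that are constant on dyadic cubes gives, for $D_0\in\mathcal D_0$ and $j_*\ge0$,
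$$\Big|\int_{D_0}f\,d(\nu-\mu)\Big|\le C2^{-j_*}(\nu+\mu)(D_0)+C\sum_{j=0}^{j_*}2^{-j}\sum_{D\in\mathcal D_j,\,D\subset D_0}|\nu(D)-\mu(D)|.\tag{1}$$

Relative entropy is denoted by $R(\cdot\|\cdot)$. We use its chain rule, the data processing inequality, and the formula
$$\log\theta(e^f)=\sup_\varphi\{\varphi(f)-R(\varphi\|\theta)\}.\tag{2}$$

Throughout, $n\ge3$ and $d_*=\max\{d,3\}$. Constants $C,c>0$ may depend on the chain, its starting point, and the parameters $b$ and $\ell$ introduced below. They depend on nothing else.

### 2.2 The Metropolis–Hastings algorithm

With proposal density $J(y|x)$, the MH kernel is $K(x,dy)=a(x,y)dy+r(x)\delta_x(dy)$, where
$$a(x,y)=\min\Big\{J(y|x),\frac{\pi(y)J(x|y)}{\pi(x)}\Big\},\qquad r(x)=1-\int a(x,y)\,dy.$$
It is reversible with respect to $\pi$. We write $af(x)=\int a(x,y)f(y)dy$. Under $\mathbb P$, the chain starts at a fixed point $x_0$ with $\pi(x_0)>0$.

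### 2.3 The large deviation principle

The hypotheses of Milinanni and Nyquist are as follows.

- **(A.1)** $S\subset\mathbb R^d$ is open, and $\pi$ is equivalent to Lebesgue measure on $S$, with continuous density.
- **(A.2)** $J$ is continuous, bounded and strictly positive on $S\times S$.
- **(A.3)** There is a measurable $U:S\to[0,\infty)$, bounded on compact sets, such that $g=U-\log Ke^U$ is bounded below and has relatively compact sublevel sets.

**Theorem 1** (Milinanni and Nyquist, 2024; Milinanni, 2024). *Under (A.1)–(A.3), $\{L^n\}$ satisfies an LDP with speed $n$. The rate function is convex, has compact sublevel sets, and equals*
$$I(\mu)=\min_{G:\ \mu G=\mu}\int R(G(x,\cdot)\|K(x,\cdot))\,\mu(dx)=\sup_u\int\log\frac{u}{Ku}\,d\mu.\tag{3}$$
*Here $G$ ranges over stochastic kernels, and $u$ over measurable functions bounded away from $0$ and $\infty$.*

In particular, $I(\pi)=0$. Taking $G(x,\cdot)=\delta_x$ gives $I(\mu)\le\mu(-\log r)$. We also have
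$$\mu(g)\le I(\mu),\qquad \mathbb P(L^n(g)>b)\le e^{U(x_0)-nb}.\tag{4}$$
For the first inequality, take $u=e^U\wedge M$ in (3), note that $u/Ku\ge1\wedge e^g$, and apply Fatou's lemma. The second holds because $\exp\{nL^n(g)+U(X_n)-U(x_0)\}$ has mean one.

### 2.4 A regularity assumption

Rates of convergence require a further hypothesis, as Proposition 11 will show. We use the following one.

- **(A.4)** $S=\mathbb R^d$, and $\log\pi$, $\log J$ and $U$ are locally Lipschitz. For some $k\ge1$ and $\beta>0$,
$$|\nabla\log\pi(x)|+|\nabla U(x)|+|\nabla_{x,y}\log J(y|x)|\le C(1+|x|+|y|)^k,\qquad U(x)\ge c|x|^\beta-C.$$

We say that the chain is of *Gaussian type* if, in addition, $k=1$ and $g(x)\ge c|x|^2-C$.

**Remark.** Assumptions (A.1)–(A.4) hold for IMH with $\pi\propto e^{-\eta|x|^\alpha}$, $J\propto e^{-\gamma|y|^\beta}$ and $\alpha>\beta\ge1$. They also hold for MALA with $\pi\propto e^{-\gamma|x|^2}$ and proposal variance below $2/\gamma$. In both cases $r\to0$ at infinity (Milinanni and Nyquist, 2026, Lemma 1 and Propositions 2–3). Since $Ke^U\le Je^U+re^U$, we may take $U$ to be a small multiple of $|x|^\beta$ or $|x|^2$, respectively. Section 6 gives a chain of Gaussian type.

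Under (A.4), $\log a$ satisfies the same gradient bound as $\log J$. Hence $|\log a(x,y)|\le C(1+|x|+|y|)^{k+1}$.

**Lemma 2.** *Assume (A.1)–(A.4). Let $v\ge0$ satisfy $av\ge e^{-P}$ and $a(ve^{U/2})\le e^P$, where $P(x)=C(1+|x|)^{k+1}$. Then $|\nabla\log av(x)|\le C'(1+|x|)^{C'}$, with $C'$ depending on $v$ only through $P$. In particular, $|\nabla r|$ is polynomially bounded.*

*Proof.* Let $Y$ have density $a(x,\cdot)v/av(x)$. Then $U(Y)/2$ exceeds $2P(x)+t$ with probability at most $e^{-t}$. The lower bound on $U$ gives $E|Y|^k\le C(1+P(x))^{k/\beta}$. Integrating the gradient bound for $a(\cdot,y)$ along segments yields $|\nabla\log av(x)|\le CE(1+|x|+|Y|)^k$. For the last claim take $v=1$ and use $Ke^U\le Ce^U$. ∎

## 3 Finite-sample upper and lower bounds

We assume (A.1)–(A.3) in this section. Each representation in (3) leads to one bound.

### 3.1 Upper bound from the Donsker–Varadhan representation

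**Proposition 3.** *For every event $E$ of positive probability there is $\mu_E\in\mathcal P(S)$ with*
$$\operatorname{dist}(\mu_E,\mathbb E[L^n|E])\le2/n,\qquad \mathbb P(E)\le Cn\,e^{-nI(\mu_E)}.$$

*Proof.* Let $u$ be as in (3), and let $V=\log(u/Ku)$. Then $re^V\le1$ and $\pi(V)\le0$. For the stationary chain, reversibility shows that both products
$$\prod_{i<m}\frac{u(X_{i+1})}{Ku(X_i)},\qquad\prod_{i<m}\frac{u(X_i)}{Ku(X_{i+1})}$$
have mean one. By the Cauchy–Schwarz inequality,
$$\mathbb E_\pi\exp\sum_{i<m}\tfrac12\big(V(X_i)+V(X_{i+1})\big)\le1.\tag{5}$$

Let $T$ be the time of the first jump from $x_0$. Define a probability measure $\hat L$ by
$$n\hat L=(T-1)\delta_{x_0}+\sum_{i=T}^{n-2}\tfrac12(\delta_{X_i}+\delta_{X_{i+1}})+2\pi$$
if $T<n$, and by $n\hat L=(n-1)\delta_{x_0}+\pi$ otherwise. Then $\operatorname{dist}(\hat L,L^n)\le2/n$.

We have $a(x_0,y)\le\pi(y)\sup J/\pi(x_0)$. Summing over the values of $T$ and using (5) therefore gives $\mathbb Ee^{n\hat L(V)}\le Cn$. Put $\mu_E=\mathbb E[\hat L|E]$. Jensen's inequality gives $\mathbb P(E)e^{n\mu_E(V)}\le Cn$, and we take the supremum over $u$. ∎

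Let $M(\delta)$ be the least number of cells in a Borel partition of $S$ such that
$$|x-y|\wedge1\le\delta\,(1+g(x)-\inf g)\tag{6}$$
whenever $x$ and $y$ lie in the same cell. It is finite by (A.3).

**Corollary 4.** *For $b>0$, $\delta\ge1/n$ and every Borel set $A\subset\mathcal P(S)$,*
$$\log\mathbb P(L^n\in A)\le-n\Big(b\wedge\inf_{A^{C\delta}}I\Big)+CM(\delta)\log n.\tag{7}$$

*Proof.* Split $\{L^n\in A,\ L^n(g)\le b\}$ according to the number of visits to each cell. This gives at most $(n+1)^{M(\delta)}$ events $E$. On each of them, $L^n$ has the same cell masses as $\mathbb E[L^n|E]$. Coupling within cells and using (6) shows that $\mu_E\in A^{C\delta}$. Now apply Proposition 3 and (4). ∎

### 3.2 Lower bound from the relative entropy representation

Let $I(\mu)<\infty$, let $G$ be optimal in (3), and let $1\le N\le n$. Run $N$ independent copies of the $G$-chain, each started from $\mu$. Choose the lengths of these *blocks* in $\{\lfloor n/N\rfloor,\lceil n/N\rceil\}$, with sum $n$. Let $\bar L$ be the empirical measure of all $n$ points, and put $\Delta=E\operatorname{dist}(\bar L,\mu)$. For every Borel set $D$,
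$$E\bar L(D)=\mu(D),\qquad\operatorname{Var}\bar L(D)\le2\mu(D)/N.\tag{8}$$

The cost of starting a new block is bounded by
$$H(\mu)=R(\mu\|K(x_0,\cdot))+\int R(\mu\|K(y,\cdot))\,\mu(dy).$$
The integral is the independent-kernel bound of Milinanni (2024). It is typically infinite for singular $\mu$, and we use (A.4) to avoid it.

**Proposition 5.** *There is a law $Q$ for $(X_0,\dots,X_n)$, coupled with $\bar L$ so that $\operatorname{dist}(L^n,\bar L)\le2/n$, such that*
$$R(Q\|\mathbb P)\le nI(\mu)+N\mathfrak h$$
*with $\mathfrak h=H(\mu)$. Under (A.4), one may instead take*
$$\mathfrak h=C\big(\log n+I(\mu)+\mu(|x|^{k+1})\big).$$
*In either case,*
$$\log\mathbb P\Big(\operatorname{dist}(L^n,\mu)\le\Delta+\sqrt{\tfrac{\log n}{N}}+\tfrac2n\Big)\ge-(n+2)I(\mu)-2N\mathfrak h-2.\tag{9}$$

*Proof.* Let $X_0=x_0$ be followed by the $N$ blocks. The chain rule gives the claim with $\mathfrak h=H(\mu)$.

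Now assume (A.4). Consider a block $Z_0,\dots,Z_{m-1}$, and let $T\le m$ be the length of its initial constant run. Put $\varrho=r(Z_0)$ if $T\ge2$, and $\varrho=1$ otherwise. Move the initial run to a point $Z'$, chosen uniformly in the ball $B$ with centre $Z_0$ and radius
$$c\,\varrho\,n^{-1}\big(1+\max_i|Z_i|\big)^{-C}\le1/n.$$
Let $Q$ be the law obtained by modifying every block in this way.

Write $\omega=(T,Z_T,\dots,Z_{m-1})$. Let $P_z$ and $G_z$ be the laws of $\omega$ for the $K$-chain and the $G$-chain started at $z$. By Lemma 2, suitable constants in the radius ensure that
$$\frac{dP_{Z_0}}{dP_{Z'}}(\omega)=\Big(\frac{r(Z_0)}{r(Z')}\Big)^{T-1}\frac{a(Z_0,Z_T)}{a(Z',Z_T)}\le4.$$
The first factor is omitted when $T=1$, and the second when $T=m$.

Let $y$ be the state preceding the block. With respect to $\mu(dz_0)\,a(y,z')dz'\,P_{z'}(d\omega)$, the triple $(Z_0,Z',\omega)$ has density at most
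$$\frac{dG_{Z_0}}{dP_{Z_0}}(\omega)\,\frac4{|B|\,a(y,Z')}.$$
The $(z',\omega)$-marginal of this reference measure is dominated by the law of the next $m$ MH steps from $y$. By data processing, the block contributes at most
$$(m-1)I(\mu)+\log4+E\log\frac1{|B|}+E\log\frac1{a(y,Z')}$$
to $R(Q\|\mathbb P)$.

Each of $y$ and $Z'$ is either $x_0$ or lies within $1/n$ of a $\mu$-distributed point. So the last term is at most $C(1+\mu(|x|^{k+1}))$. For the term involving $|B|$, we use
$$E\log\big(1+\max_i|Z_i|\big)\le\log\big(1+n\mu(|x|)\big),\qquad E\log(1/\varrho)\le I(\mu)+\log2.$$
The second estimate follows from $R(G(x,\cdot)\|K(x,\cdot))\ge G(x,\{x\})\log(1/r(x))-\log2$. This proves the second choice of $\mathfrak h$.

Finally, apply the bounded differences inequality to the independent blocks. It shows that $\operatorname{dist}(\bar L,\mu)>\Delta+t$ has probability at most $e^{-Nt^2}$. The event $E$ in (9) thus has $Q(E)\ge1-1/n$. Data processing gives $Q(E)\log(1/\mathbb P(E))\le R(Q\|\mathbb P)+\log2$, which implies (9). ∎

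## 4 Rate of convergence in the Laplace principle

In Sections 4.1–4.3 we assume (A.1)–(A.4) and fix $\ell>0$. Let $F:\mathcal P(S)\to\mathbb R$ be $\ell$-Lipschitz for $\operatorname{dist}$, and put
$$\Phi_n(F)=-\frac1n\log\mathbb Ee^{-nF(L^n)},\qquad\Phi(F)=\min(F+I).$$

### 4.1 Lipschitz potentials and holding times

Let $\mathcal V$ be the set of functions $V$ satisfying
$$|V(x)-V(y)|\le\ell(|x-y|\wedge1),\qquad\sup_\mu\{\mu(V)-I(\mu)\}=0.$$
Such a function has $\pi(V)\le0\le\sup V$, so $|V|\le\ell$.

The functions that satisfy the first condition and vanish at the origin form a convex set, compact for locally uniform convergence. Since $I$ is convex, the minimax theorem (Fan, 1953) gives
$$I_\ell(\nu):=\inf_\mu\{I(\mu)+\ell\operatorname{dist}(\mu,\nu)\}=\max_{V\in\mathcal V}\nu(V).\tag{10}$$
Note that $0\le I_\ell\le\ell\wedge I$. The Lipschitz property of $F$ implies
$$F+I_\ell\ge\Phi(F).\tag{11}$$

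Fix a closed ball $\Gamma$ of volume at least one, outside which $e^{-g/4}\le e^{-\ell}/4$. By Jensen's inequality,
$$Ke^{U/4}\le\tfrac14e^{-\ell}e^{U/4},\qquad Ke^U\le\tfrac14e^{-\ell}e^U\qquad\text{off }\Gamma.\tag{12}$$

For $V\in\mathcal V$, put $q=1-e^Vr$. This will be the jump probability of the tilted chain, so $1/q$ is its mean holding time.

**Lemma 6.** *Uniformly in $V\in\mathcal V$, we have $0\le q\le1$, $q\ge3/4$ off $\Gamma$, $|\nabla q|\le C(1+|x|)^C$, and*
$$\int_\Gamma\frac{dx}{q(x)}\le C.\tag{13}$$
*Moreover, for every $\eta\in(0,1]$ there is a positive function $h_\eta$ such that*
$$c\,1_\Gamma\le h_\eta\le Ce^{U/4},\qquad|\nabla\log h_\eta|\le C(1+|x|)^C,\tag{14}$$
*and $u_\eta=e^Vh_\eta/(q+\eta)$ satisfies $au_\eta\le h_\eta$.*

*Proof.* Since $V(x)\le I(\delta_x)\le-\log r(x)$, we have $q\ge0$. The other pointwise claims about $q$ follow from (12) and Lemma 2.

Define
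$$w=\sum_{j\ge0}(1+\eta)^{-j-1}(e^VK)^j(e^Va1).$$
By Theorem 1 and Varadhan's lemma, $\mathbb E_xe^{jL^j(V)}=e^{o(j)}$ for each $x$. Hence $w$ is finite everywhere. It solves $(q+\eta)w=e^Va(1+w)$. Since $a(x,\cdot)$ is bounded below on $\Gamma$, the number $z=\int_\Gamma(1+w)\ge1$ is finite.

Off $\Gamma$, the partial sums $w_j$ satisfy
$$w_{j+1}\le e^\ell\big(1+z\sup J+K(1_{\Gamma^c}w_j)\big).$$
Induction and (12) give $w\le Cze^{U/4}$ off $\Gamma$.

Put $v=(1+w)/z$ and $h_\eta=av$. Then $\int_\Gamma v=1$, and $v\le Ce^{U/4}$ off $\Gamma$. Consequently,
$$\min_{y\in\Gamma}a(\cdot,y)\le h_\eta\le Ce^{U/4},\qquad a(ve^{U/2})\le Ce^U.$$
Lemma 2 now gives (14). Also $u_\eta=w/z\le v$, so $au_\eta\le h_\eta$ and $\int_\Gamma(q+\eta)^{-1}\le C$. Letting $\eta\downarrow0$ proves (13). ∎

In the next two subsections we write
$$\delta=n^{-1/d_*},\qquad\tau=\frac1{q+\delta}.$$

### 4.2 The Laplace upper bound

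**Proposition 7.** *We have $\log\mathbb Ee^{nI_\ell(L^n)}\le Cn\delta(\log n)^C$. Consequently, $\Phi_n(F)\ge\Phi(F)-C\delta(\log n)^C$.*

*Proof.* The second claim follows from the first and (11).

Let $Q$ be the law of $(X_0,\dots,X_n)$ with density proportional to $e^{nI_\ell(L^n)}$ relative to $\mathbb P$. This density is bounded above and below. Let $Q_i$ be the conditional law of $X_{i+1}$ given the past, and put $R_i=R(Q_i\|K(X_i,\cdot))$. Then
$$\log\mathbb Ee^{nI_\ell(L^n)}=E_Q\Big[nI_\ell(L^n)-\sum_{i<n}R_i\Big].\tag{15}$$
Introduce the arrival and departure intensities
$$\sigma_{\rm in}=\sum_{i<n}Q_i(\cdot\setminus\{X_i\}),\qquad\sigma_{\rm out}=\sum_{i<n}Q_i(S\setminus\{X_i\})\,\delta_{X_i}.$$
Each has mass at most $n$. Their difference is $\sigma=\sigma_{\rm out}-\sigma_{\rm in}=\sum_{i<n}(\delta_{X_i}-Q_i)$.

*Step 1: a pathwise inequality with an offset.* Fix $V\in\mathcal V$, let $h=h_\delta$, and put
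$$v=\frac{e^Vh}{q+2\delta}+\delta e^U,\qquad w=\frac{e^Vh}{q+\delta}+\delta e^U.$$
We have $au_\delta\le h$ and $e^Vr=1-q$. Also $e^VKe^U\le e^U+C1_\Gamma$, and $v\ge c$ on $\Gamma$. Together these give
$$e^V(aw+rv)\le(1+C\delta)v.$$
On $\Gamma$, the first term of $v$ is at least $cv$, and $\delta\tau\le1$. Hence
$$\log(w/v)\ge c_1\delta\tau1_\Gamma$$
for a constant $c_1\in(0,1]$.

Apply (2) to $Q_i$ and $K(X_i,\cdot)$, with the function equal to $\log v$ at $X_i$ and to $\log w$ elsewhere. Summing over $i$ gives
$$nL^n(V)-\sum_{i<n}R_i\le Cn\delta+\sigma(U)+\sigma(\varphi)-c_1\delta\,\sigma_{\rm in}(\tau1_\Gamma),\tag{16}$$
where
$$\varphi=\log\frac v{\delta e^U}=\log\Big(1+\frac{e^{V-U}h}{\delta(q+2\delta)}\Big).$$
The term $\sigma(U)$ does not depend on $V$, and $E_Q\sigma(U)=U(x_0)-E_QU(X_n)\le U(x_0)$.

*Step 2: a dyadic decomposition of $\varphi$.* By (14), $0\le\varphi\le C\log n$. Moreover, $\varphi\le\delta$ outside a box $\Xi\supset\Gamma$ made of unit dyadic cubes and of side at most $C(\log n)^{1/\beta}$. Thus $\sigma(\varphi1_{\Xi^c})\le n\delta$. In the rest of the proof, all cubes lie in $\Xi$.

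On $\Xi$, the functions $q$ and $V-U+\log h$ have Lipschitz constants at most $C(\log n)^C$. Since $\tau\ge1/2$, there is $\Theta=C(\log n)^C$ such that $\varphi\le\Theta/2$ and
$$|q(x)-q(y)|\le\Theta2^{-j},\qquad|\varphi(x)-\varphi(y)|\le\Theta2^{-j}\max\{\tau(x),\tau(y)\}$$
whenever $x,y\in\overline\Xi$ and $|x-y|\le\sqrt d\,2^{1-j}$. Let $j_*$ be the least integer with $10\Theta2^{-j_*}\le c_1\delta$.

For each cube $D$, let $x_D$ minimize $\tau$ on $\overline D$, and put $\tau_D=\tau(x_D)$. Define $\varphi_j=\varphi(x_D)$ on $D\in\mathcal D_j$, and $\varphi_{-1}=0$. The minimum of $\tau$ over the parent of $D$ is at most $\tau_D$, so
$$|\varphi_j-\varphi_{j-1}|\le\Theta2^{-j}\tau_D\quad\text{on }D\in\mathcal D_j.$$
On a cube of level $j_*$, the function $q$ varies by at most $\delta$. There we have $\tau\le2\tau_D$, and hence $|\varphi-\varphi_{j_*}|\le2\Theta2^{-j_*}\tau_D$. Using $(\sigma_{\rm in}+\sigma_{\rm out})(D)\le2\sigma_{\rm in}(D)+|\sigma(D)|$, we obtain
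$$\sigma(\varphi1_\Xi)\le4\Theta2^{-j_*}\sigma_{\rm in}(\tau)+3\Theta\sum_{j=0}^{j_*}2^{-j}\sum_{D\in\mathcal D_j}\tau_D|\sigma(D)|.\tag{17}$$

*Step 3: martingale bounds.* The sum $Z_D=\sum_{i<n}(1_D(X_{i+1})-Q_i(D))$ is the terminal value of a $Q$-martingale, and $|Z_D-\sigma(D)|\le1$. Separating the times when $X_i\in D$ from the others shows that its predictable variation satisfies
$$\langle Z_D\rangle=\sum_{i<n}Q_i(D)(1-Q_i(D))\le(\sigma_{\rm in}+\sigma_{\rm out})(D).$$

Let $\lambda_j=2^{j-j_*-1}/(j_*+1)\le1/2$. Since $e^t\le1+t+t^2$ for $|t|\le1$, each variable
$$\exp\{\pm\lambda_jZ_D-\lambda_j^2\langle Z_D\rangle\},\qquad D\in\mathcal D_j,\ j\le j_*,$$
has $Q$-mean at most one. Let $\xi$ be the logarithm of one plus the sum of these variables. There are at most $n^C$ of them, so $E_Q\xi\le C\log n$. Note that $\xi$ does not depend on $V$.

By construction, $|Z_D|\le\lambda_j\langle Z_D\rangle+\xi/\lambda_j$. Rearranging gives
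$$|\sigma(D)|\le4\lambda_j\sigma_{\rm in}(D)+2(1+\xi)/\lambda_j.$$
By Lemma 6,
$$\sum_{D\in\mathcal D_j}\tau_D\le2^{jd}\int_\Xi\tau\le C2^{jd}(\log n)^C.$$
Substituting both estimates in (17), and using $\delta^{1-d_*}=n\delta$, we get
$$\begin{aligned}\sigma(\varphi1_\Xi)&\le10\Theta2^{-j_*}\sigma_{\rm in}(\tau)+C(1+\xi)(\log n)^C\,2^{j_*}\sum_{j=0}^{j_*}2^{j(d-2)}\\&\le c_1\delta\,\sigma_{\rm in}(\tau1_\Gamma)+2n\delta+C(1+\xi)(\log n)^Cn\delta.\end{aligned}$$

The first term cancels the offset in (16), and the remaining bound does not depend on $V$. We maximize over $V$ using (10), take $E_Q$, and conclude by (15). ∎

### 4.3 The Laplace lower bound

**Proposition 8.** *We have $\Phi_n(F)\le\Phi(F)+C\delta\log n$.*

*Proof.* Let $\mu$ minimize $F+I$. By (11), $I_\ell(\mu)=I(\mu)$. By (10), there is $V\in\mathcal V$ with $\mu(V)=I(\mu)\le\ell$. Let $G$ be optimal in (3), and put $\gamma=\mu\otimes G$.

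*Step 1: the optimal chain.* By Lemma 6, the kernel
$$K_\eta(x,dy)=\frac{e^{V(x)}u_\eta(y)}{(1+\eta)u_\eta(x)}K(x,dy)=\frac{1-q(x)}{1+\eta}\delta_x(dy)+\frac{q(x)+\eta}{1+\eta}\,\frac{a(x,y)u_\eta(y)}{h_\eta(x)}\,dy$$
has mass at most one.

Let $f=\log u_\eta$. The function $e^{f(y)-f(x)}$ is $\mu\otimes K$-integrable, so $(f(y)-f(x))^+$ is $\gamma$-integrable by (2). If $f$ is truncated at $\pm M$, the positive and negative parts of $f(y)-f(x)$ have equal integrals, because the marginals of $\gamma$ agree. Both parts increase with $M$, so $\int(f(y)-f(x))\,d\gamma=0$. It follows that
$$R(\gamma\|\mu\otimes K_\eta)=I(\mu)-\mu(V)+\log(1+\eta)\le\eta.$$
Thus the mass of $\mu\otimes K_\eta$ tends to one, and Pinsker's inequality gives $\mu\otimes K_\eta\to\gamma$ in total variation.

Along a subsequence, $h_\eta$ converges locally uniformly to a positive function $h$ satisfying (14). Put $u=e^Vh/q$, which is locally integrable by (13). Passing to the limit, the diagonal part of $\gamma$ has marginal $(1-q)\mu$, and the off-diagonal part is
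$$\alpha(dx,dy)=\nu(dx)\frac{a(x,y)u(y)}{h(x)}\,dy,\qquad\nu=q\mu.$$
Both marginals of $\alpha$ equal $\nu$.

We next note that $\pi(e^U)<\infty$. Indeed, (12) gives $K^je^U\le4^{-j}e^U+C$. Hence $\pi(e^U\wedge M)\le\pi((4^{-j}e^U+C)\wedge M)$, and we let first $j$ and then $M$ tend to infinity. In particular, the measure $uh\pi$ is finite.

Suppose that $\nu\ne0$. As the second marginal of $\alpha$, it is equivalent to Lebesgue measure. The first marginal then shows that $a(x,y)u(y)/h(x)$ is a probability density in $y$ for almost every $x$. This strictly positive kernel has at most one invariant probability measure, and it is reversible for $uh\pi$. Therefore
$$\nu=c_0\,uh\pi,\qquad\alpha(dx,dy)=c_0\,u(x)u(y)\pi(x)a(x,y)\,dx\,dy.\tag{18}$$
This also holds when $\nu=0$, with $c_0=0$.

Thus $G$ is $\mu$-reversible. Since $\nu(\Gamma)\le1$, we have $c_0\le C$, so $\mu\le Ce^{U/2}\pi$ off $\Gamma$. It follows that $\mu(e^{U/2})\le C$, and every polynomial moment of $\mu$ is bounded uniformly in $F$.

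*Step 2: a weighted Poincaré inequality.* Let
$$\mathcal E(f)=\langle f,(1-G)f\rangle_\mu=\frac12\int(f(x)-f(y))^2d\alpha.$$
We claim that for each $f\in L^2(\mu)$ there is a constant $\bar f$ with
$$\int(f-\bar f)^2q\,d\mu\le C\mathcal E(f).\tag{19}$$
We use the Lyapunov method of Bakry et al. (2008), and may assume $c_0>0$.

Let $\bar f$ be the average of $f$ over $\Gamma$ with weight $u\,dx$. The function $\pi(x)a(x,y)$ is bounded below on $\Gamma^2$, the function $h\pi$ is bounded above on $\Gamma$, and $\int_\Gamma u\ge c$. So (18) gives $\int_\Gamma(f-\bar f)^2d\nu\le C\mathcal E(f)$.

Put $f_1=(f-\bar f)1_{\Gamma^c}$ and $W=e^{U/4}/u$. By the symmetry of $\alpha$, the arithmetic–geometric mean inequality and (12),
$$\int f_1(x)f_1(y)\,d\alpha\le\int f_1(x)^2\frac{W(y)}{W(x)}\,d\alpha=\int f_1^2\,\frac{e^V}{q}\,\frac{ae^{U/4}}{e^{U/4}}\,d\nu\le\frac13\nu(f_1^2).$$
Hence
$$\tfrac23\nu(f_1^2)\le\mathcal E(f_1)\le2\mathcal E(f)+4\int_\Gamma(f-\bar f)^2d\nu,$$
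which proves (19).

*Step 3: fluctuations of the blocks.* Use the construction of Section 3.2 with $N=\lceil n\delta\rceil$. Each block has length $m$ comparable to $1/\delta$. For $t\in[-1,1]$,
$$\sum_{i,j<m}t^{|i-j|}\le\frac{6m}{1-t+1/m}.$$
Indeed, the sum is at most $\min\{m^2,2m/(1-t)\}$ for $t\ge0$, and at most $2m$ for $t<0$. The spectral theorem therefore gives
$$\operatorname{Var}\bar L(D)\le\frac Cn\langle1_D,(1-G+\delta)^{-1}1_D\rangle_\mu=\frac Cn\sup_f\mu(f1_D)^2,$$
where the supremum is over $f$ with $\mathcal E(f)+\delta\mu(f^2)\le1$.

Fix such an $f$, and let $B=\{q>\delta\}$. By (19), $|\bar f|\sqrt{\mu(B)}\le C\delta^{-1/2}$. Write
$$f=f1_{B^c}+(f-\bar f)1_B+\bar f1_B.$$
Apply the Cauchy–Schwarz inequality to the first two terms, using $\mu(f^2)\le1/\delta$ and (19), respectively. This gives
$$E|\bar L(D)-\mu(D)|\le C\sqrt{\frac{\mu(\tau1_D)}n}+\frac{C\mu(D|B)}{\sqrt{n\delta}},\tag{20}$$
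where the last term is absent if $\mu(B)=0$.

Let $2^{-j}\ge\delta$. The cubes of $\mathcal D_j$ that meet $\Gamma$ lie in a fixed ball, on which $q$ is $C$-Lipschitz. For these cubes,
$$\sup_D\tau\le C(2^{-j}/\delta)\inf_D\tau.$$
By Lemma 6, the sum of $\sup_D\tau$ over them is at most $C2^{j(d-1)}/\delta$. On all other cubes $\tau\le4/3$, and the moment bounds give $\sum_D\sqrt{\mu(D)}\le C2^{jd/2}$. By the Cauchy–Schwarz inequality,
$$\sum_{D\in\mathcal D_j}\sqrt{\mu(\tau1_D)}\le C\delta^{-1/2}2^{j(d-1)/2}.$$
Combining this with (1) and (20), we obtain
$$\Delta\le C\delta+\frac C{\sqr t{n\delta}}\sum_{1\le2^j\le1/\delta}2^{j(d-3)/2}\le C\delta\log n.$$

Finally, let $Q$ be the law from Proposition 5, with the second choice of $\mathfrak h$. Here $\mathfrak h\le C\log n$. By (2),
$$\Phi_n(F)\le E_QF(L^n)+\frac1nR(Q\|\mathbb P)\le F(\mu)+I(\mu)+C\delta\log n.\qquad∎$$

### 4.4 The quantitative large deviation principle

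Together, these results give the following strengthening of Theorem 1.

**Theorem 9.** *Assume (A.1)–(A.3), and let $I$ be given by (3). Fix $b,\ell>0$, and recall that $d_*=\max\{d,3\}$. There is a constant $C$ such that the following hold for all $n\ge3$.*

**(a)** *For every $\delta\in[1/n,1]$ and every Borel set $A\subset\mathcal P(S)$,*
$$\log\mathbb P(L^n\in A)\le-n\Big(b\wedge\inf_{A^{C\delta}}I\Big)+CM(\delta)\log n.$$
*If $N=\lceil\delta^{-2}(M(\delta)+\log n)\rceil\le n$, then for every $\mu\in A^{-C\delta}$ with $I(\mu)\le b$,*
$$\log\mathbb P(L^n\in A)\ge-nI(\mu)-CN(1+H(\mu)).$$

**(b)** *If (A.4) holds, then*
$$\frac{n^{-1/d}}C\le\sup_{F\ \ell\text{-Lipschitz}}\Big|-\frac1n\log\mathbb Ee^{-nF(L^n)}-\inf(F+I)\Big|\le Cn^{-1/d_*}(\log n)^C.$$

**(c)** *If the chain is of Gaussian type and $\delta_n=C(\log n/n)^{1/(d_*+1)}$, then for every Borel set $A\subset\mathcal P(S)$,*
$$\Big(b\wedge\inf_{A^{\delta_n}}I\Big)-\delta_n\le b\wedge\Big(-\frac1n\log\mathbb P(L^n\in A)\Big)\le\inf_{A^{-\delta_n}}I+\delta_n.\tag{21}$$

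*Proof.* (a) The upper bound is Corollary 4. For the lower bound, couple $\bar L$ and $\mu$ within the cells of (6) as far as their masses allow. By (4) and (8),
$$\Delta\le C\delta+\sqrt{2M(\delta)/N}\le C\delta.$$
Now apply (9).

(b) Propositions 7 and 8 give the upper bound. For the lower bound, take $F=\ell\operatorname{dist}(\cdot,\pi)$, so that $\Phi(F)=0$. Since $\pi$ has a locally bounded density, any $n$ balls of radius $cn^{-1/d}$ carry at most half of its mass. Testing against the distance to the support of $L^n$, truncated at one, gives $F(L^n)\ge cn^{-1/d}$ on every path.

(c) For a unit cube $D_0$, write $\langle D_0\rangle=1+\inf_{D_0}|x|$. On this cube, $1+g-\inf g\ge c\langle D_0\rangle^2$. To satisfy (6), merge all cubes with $c\delta\langle D_0\rangle^2\ge1$ into one cell. Divide each remaining cube into at most $C(\delta\langle D_0\rangle^2)^{-d}$ cells. Hence $M(\delta)\le C\delta^{-d}$, and (7) gives the left inequality.

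For the right inequality, it suffices to consider $\mu\in A^{-\delta_n}$ with $I(\mu)\le b$. By (4), $\mu(|x|^2)\le C$. Let $p=\mu(D_0)$ and $\nu=\bar L$. By (8), the right side of (1) has mean at most
$$C2^{-j_*}p+C2^{j_*(d_*/2-1)}\sqrt{p/N}.$$
If $Np\ge1$, choosing $2^{j_*}$ comparable to $(Np)^{1/d_*}$ bounds this by $Cp^{1-1/d_*}N^{-1/d_*}$. If $Np<1$, the trivial bound $2p$ on the contribution of $D_0$ gives the same estimate. By Hölder's inequality,
$$\Delta\le CN^{-1/d_*}\Big(\sum_{D_0}\mu(D_0)\langle D_0\rangle^2\Big)^{1-1/d_*}\Big(\sum_{D_0}\langle D_0\rangle^{-2(d_*-1)}\Big)^{1/d_*}\le CN^{-1/d_*}.$$
Apply (9) with $N=\lceil(n/\log n)^{d_*/(d_*+1)}\rceil$ and $\mathfrak h\le C\log n$. ∎

## 5 Tuning at a finite run length

The schemes of Milinanni (2024) aim to maximize the infimum of $I$ outside a ball around $\pi$. Using $\operatorname{dist}$ in place of the Lévy–Prohorov metric, this criterion is
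$$\mathcal I(\varepsilon)=\inf\{I(\mu):\operatorname{dist}(\mu,\pi)\ge\varepsilon\}.$$
For a chain of Gaussian type, (21) gives
$$\mathcal I(\varepsilon-\delta_n)-\delta_n\le-\frac1n\log\mathbb P\big(\operatorname{dist}(L^n,\pi)\ge\varepsilon\big)\le\mathcal I(\varepsilon+\delta_n)+\delta_n,$$
provided that the right side is less than $b$.

Consider two such chains, with a common choice of $\delta_n$. If
$$b\wedge\mathcal I_1(\varepsilon-\delta_n)>\mathcal I_2(\varepsilon+\delta_n)+2\delta_n,$$
then the first has a strictly smaller failure probability at that run length. The tolerance $\varepsilon$ may depend on $n$. We have not tracked how the constant in $\delta_n$ depends on the proposal or the dimension.

## 6 Two examples: limits of accuracy for the Independent Metropolis–Hastings algorithm

We first consider the Gaussian example of Milinanni (2024), in dimension $d$. It shows that the exponents in parts (b) and (c) must differ when $d\ge3$.

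**Proposition 10.** *Let $\pi=\mathcal N(0,\mathrm{Id})$ and $J(\cdot|x)=\mathcal N(m,s^2\mathrm{Id})$, with $m\ne0$ and $s>1$. This chain is of Gaussian type. For all large $n$, the right inequality in (21) fails for some $A$ if $\delta_n$ is replaced by*
$$\delta=n^{-1/(d+1)}(\log n)^{-3}.$$

*Proof.* We have $\pi(x)/J(x)\propto e^{-\kappa|x-x_*|^2}$, where $\kappa=(1-s^{-2})/2$ and $x_*=-m/(s^2-1)$. Put $\zeta=|m-x_*|>0$, and let $p$ be the density of $|Y-x_*|$ for $Y\sim J$. With $t=|x-x_*|$,
$$r(x)=\int_t^\infty\big(1-e^{-\kappa(z^2-t^2)}\big)p(z)\,dz.$$
Polar coordinates give $(\log p)'(t)=-t/s^2+O(1)$. For large $t$, it follows that $r(x)$ is comparable to $p(t)/t$ and that $|\nabla\log r(x)|\le Ct$. Restricting the angular integral to a cap of angle $1/t$ around the direction of $m-x_*$, we get
$$ct^{-1}e^{-(t-\zeta)^2/(2s^2)}\le r(x)\le Ce^{-ct^2}.\tag{22}$$
With $U=|x|^2/(4s^2)$, we have $e^{-g}\le Ce^{-U}+r$. The chain is therefore of Gaussian type.

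Next we find a region where holding is much more likely than entering. Let $\epsilon=1\wedge(\zeta/4)$. Let $\Omega\subset\Omega'$ be the balls of radii $\epsilon$ and $2\epsilon$ centred at $x_*-\rho(m-x_*)/\zeta$. On $\Omega'$, we have $t-\zeta\le\rho-\zeta/2$ and $|x-m|\ge\rho+\zeta/2$. Taking $\rho$ to be a large multiple of $\log n$, (22) gives
$$r_*:=\inf_{\Omega'}r\ge2e\,n^2J(\Omega').$$

Let $V=-\chi\log r$, where $\chi$ is a $C$-Lipschitz function with $1_\Omega\le\chi\le1_{\Omega'}$. Both $V\ge0$ and its Lipschitz constant are at most $C\rho^2$. Let $u=2n/r_*$ on $\Omega'$ and $u=1$ elsewhere, and put $w=u\exp(1_{\Omega'})$. Then $aw\le1-r+1/n$. Since $V=0$ off $\Omega'$ and $e^V\le1/r$ on $\Omega'$,
$$e^V(aw+ru)\le(1+1/n)u.$$
Let $\mathcal J$ count the accepted moves that land in $\Omega'$ up to time $n$. For large $n$ we have $x_0\notin\Omega'$, and iteration gives
$$\mathbb E\exp\{nL^n(V)+\mathcal J\}\le e.\tag{23}$$

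Let $\nu$ be uniform on $\Omega$, let $\theta=\rho^{-3}$, and put $\mu=(1-\theta)\pi+\theta\nu$. By convexity,
$$I(\mu)\le\theta\nu(-\log r)\le\min\{\mu(V),C/\rho\}.$$
Let $A$ be the closed $\delta$-ball around $\mu$. On $\{L^n\in A\}$ we have $L^n(V)\ge I(\mu)-C\rho^2\delta$.

The measure $L^n$ has at most $\mathcal J$ atoms in $\Omega'$. Testing against the distance to its support, truncated at $\epsilon$, shows that $\delta\ge c\theta(1+\mathcal J)^{-1/d}$ on the same event. By (23),
$$-\frac1n\log\mathbb P(L^n\in A)\ge I(\mu)-C\rho^2\delta+\frac{c(\theta/\delta)^d-2}n\ge I(\mu)+cn^{-1/(d+1)}$$
for large $n$. Since $\mu\in A^{-\delta}$ and $I(\mu)+\delta<b$ for large $n$, the right inequality in (21) fails. ∎

The second example shows that (A.1)–(A.3) alone imply no rate, even for a linear functional.

**Proposition 11.** *Let $d\ge2$ and $\varepsilon_n\downarrow0$. There are an IMH chain satisfying (A.1)–(A.3) and a linear Lipschitz functional $F$ such that $\Phi_n(F)-\Phi(F)\ge\varepsilon_n$ for all large $n$.*

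*Proof.* Let $J$ be standard Gaussian, let $x_0\ne0$, and let $\pi(x)=w(|x|)J(x)$. Choose $w$ continuous and strictly decreasing to zero, normalized so that $\pi$ is a probability density. We may make its cusp at the origin so sharp that
$$\frac{w(0)-w(e^{-n^2})}{\varepsilon_n+1/n}\longrightarrow\infty.$$
The rejection probability $r(x)=\int(1-w(|y|)/w(|x|))^+J(y)dy$ is positive and decreases to zero with $|x|$. Hence (A.3) holds with $U=|x|^2/4$. Integrating over $|y|>1$ shows that
$$r(0)-r(x)\ge c\big(w(0)-w(|x|)\big)\qquad\text{for }|x|\le1.$$

Let $\lambda_n$ be the value of $r$ at radius $e^{-n^2}$. Put $f=\ell(|x|\wedge1)$, $F(\mu)=\mu(f)$ and $u=1/(e^f-1)$. Since $d\ge2$ and $u\le1/f$, we can fix $\ell$ so large that $J(u)\le\lambda_1$. For $|x|\ge e^{-n^2}$ we then have
$$e^{-f}Ku\le e^{-f}\lambda_n(1+u)=\lambda_nu.$$
For large $n$, the chain enters the ball of radius $e^{-n^2}$ by time $n$ with probability at most $Cne^{-dn^2}$. Since $u$ is bounded away from zero, it follows that $\mathbb Ee^{-nF(L^n)}\le C\lambda_n^n$.

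On the other hand, $\Phi(F)\le I(\delta_0)\le-\log r(0)$. Therefore
$$\Phi_n(F)-\Phi(F)\ge c\big(w(0)-w(e^{-n^2})\big)-C/n,$$
which exceeds $\varepsilon_n$ for large $n$. ∎
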